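# The max-out min-in problem: A short proof of NP-hardness

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C27, 05C22, 68Q25

**Keywords:** Combinatorial optimization; Weighted graphs; Computational complexity; Satisfiability

**Abstract.** In a graph with non-negative edge weights, the max-out min-in problem (MOMIP) asks for a vertex set $S$ maximizing the weight of the edges leaving $S$ minus the weight of the edges inside $S$. Cerdeira, Martins and Raydan proved that MOMIP is NP-hard. In this note we (i) prove their theorem by placing one triangle on each clause of an instance of Positive 1-in-3 SAT, with no auxiliary vertices and no forcing weights; and (ii) show that the same count gives a reduction directly from 3-SAT, with one vertex for each literal and one for each clause.

## 1. Introduction

Variable selection and cluster analysis both lead to the search for a set of objects whose links to the other objects are heavy and whose links to one another are light. Cerdeira et al. (2023) modelled this search as the *max-out min-in problem* (MOMIP). Their main theoretical result, Proposition 1 of that paper, is that MOMIP is NP-hard. The proof is a reduction from Max 2-SAT that analyses the optimal partitions of a clause graph with 11 vertices and 15 weighted edges.

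The result also follows from a more general theorem of Deligkas et al. (2023, Theorem 10) on partitions of weighted digraphs. Their proof is the closest to ours among those we know. It starts from the 2-colouring of triple systems and places a triangle on each triple. For an objective such as that of MOMIP, a triangle with one vertex in $S$ and a triangle with two vertices in $S$ have different values. They cancel this difference by means of an extra vertex, which a heavily weighted gadget holds on one side of the partition.

Our observation is that the difference can be used as it stands. A triangle has its largest value precisely when *exactly one* of its vertices is in $S$, and this is already an NP-complete constraint.

Section 2 states the problem and evaluates its objective on a union of cliques. Section 3 contains the proof, and a variant that assumes only the hardness of 3-SAT. Section 4 compares these with the earlier proofs, and Section 5 closes with two remarks.

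## 2. Problem formulation

An instance of MOMIP is a graph $G=(V,E,w)$ with weights $w_{uv}\ge 0$. The task is to find $S\subseteq V$ maximizing

$$\phi(S)=\sum_{uv\in E:\ |\{u,v\}\cap S|=1} w_{uv}\;-\sum_{uv\in E:\ u,v\in S} w_{uv},$$

where each edge is counted once.

Take a list of subsets of $V$, called *blocks*. The *graph of the blocks* joins two distinct vertices $u,v$ whenever some block contains both, and $w_{uv}$ is the number of such blocks. In this graph, each block $B$ adds $1$ to $\phi(S)$ for each of its pairs split by $S$, and subtracts $1$ for each of its pairs inside $S$. Hence $\phi(S)$ is the sum, over all blocks, of

$$k\,(|B|-k)-\binom{k}{2},\qquad\text{where } k=|S\cap B|.$$

**Table 1.** Contribution of a block $B$ to $\phi(S)$. Row maxima are in bold.

| Size of $B$ | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| 2 | 0 | **1** | −1 | | |
| 3 | 0 | **2** | 1 | −3 | |
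| 4 | 0 | **3** | **3** | 0 | −6 |

## 3. Computational complexity

The reduction is from Positive 1-in-3 SAT. Given a finite set $V$ and three-element subsets $B_1,\dots,B_m$ of $V$, this problem asks whether some $S\subseteq V$ contains exactly one element of every $B_i$. It is NP-complete (Schaefer, 1978; see problem [LO4], in the form without negated literals, in Garey and Johnson, 1979).

Given such an instance, let $G$ be the graph of the blocks $B_1,\dots,B_m$. It can be built in polynomial time, and its weights are integers not exceeding $m$.

**Proposition 1** (Cerdeira et al., 2023)**.** *MOMIP is NP-hard.*

**Proof.** A triple $B_i$ contributes $0$, $2$, $1$ or $-3$ to $\phi(S)$ according as it has $0$, $1$, $2$ or $3$ elements in $S$. Thus $\phi(S)\le 2m$, with equality if and only if $S$ contains exactly one element of every $B_i$. The instance therefore has a solution if and only if the optimal value of MOMIP on $G$ is $2m$. □

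### A variant starting from 3-SAT

The brevity of the argument does not depend on Schaefer's theorem. The other two rows of Table 1 give a reduction from 3-SAT, which asks whether a collection of clauses, each with three distinct literals, can be satisfied. This problem is NP-complete (Cook, 1971; problem [LO2] in Garey and Johnson, 1979).

Given $m$ such clauses over $n$ variables, take one vertex for each of the $2n$ literals and one for each clause. Let $G$ be the graph of the following blocks:

- $\{x,\bar x\}$ for each variable $x$;
- $\{c,l,l',l''\}$ for each clause $c=(l,l',l'')$.

This construction also takes polynomial time.

**Second proof of Proposition 1.** By Table 1, $\phi(S)\le n+3m$, with equality if and only if $S$ contains exactly one vertex of each variable block and one or two vertices of each clause block.

If $S$ attains equality, declare the literals in $S$ false and the other literals true. This is a truth assignment, and no clause has three false literals.

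Conversely, given a satisfying assignment, let $S$ consist of the false literals together with the clauses that have no false literal. Then $S$ contains one vertex of each variable block and one or two of each clause block, so it attains equality.

Hence the clauses are satisfiable if and only if the optimal value is $n+3m$. □

## 4. Comparison between the proofs

Table 2 lists what each reduction uses. A vertex is called auxiliary if it is not an element or a literal of the starting instance.

**Table 2.** Reductions to MOMIP.

| Proof | Starting problem | Auxiliary vertices | Large forcing weights |
|---|---|---|---|
| Cerdeira et al. (2023) | Max 2-SAT | 9 per clause | Yes |
| Deligkas et al. (2023), applied to MOMIP | 2-colouring of linear triple systems | 3 in total | Yes |
| Section 3, first proof | Positive 1-in-3 SAT | None | No |
| Section 3, second proof | 3-SAT | 1 per clause | No |

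Both earlier proofs first use large weights to constrain the optimal partitions, and then evaluate the gadgets under those constraints. The proofs in Section 3 omit the first stage. Each consists of one inequality, valid for every $S$, and its equality case. In the first proof the set $S$ is even the same in the two problems, so no solutions have to be translated.

The building blocks are not new. Deligkas et al. (2023) list the four values of a triangle for a general objective. In the case of MOMIP, each of their triples forms a 4-clique with their common extra vertex. The edge $x\bar x$ is a standard device, also used by Cerdeira et al. (2023). Up to an affine change of its values, our clause block is the ten-clause gadget by which Garey et al. (1976) reduce 3-SAT to Max 2-SAT. So the gadget that proves the hardness of the starting problem of Cerdeira et al. already reaches MOMIP.

## 5. Conclusions and perspectives

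The NP-hardness of MOMIP follows from the four values of $\phi$ on a triangle. Since the weights are integers not exceeding $m$, the hardness holds in the strong sense. We end with two remarks that are not needed for this result.

Cerdeira et al. (2023, Section 6) also define a generalization with a parameter $\lambda>0$, in which an edge inside $S$ counts $(2-3\lambda)w_{uv}$ in place of $-w_{uv}$. The values of a triangle become $0,\ 2,\ 4-3\lambda,\ 6-9\lambda$. For fixed rational $\lambda>2/3$ the only maximum is at $k=1$, so the first proof applies unchanged. For fixed rational $\lambda$ with $1/3<\lambda<2/3$ the only maximum is at $k=2$. The proof then applies with target value $(4-3\lambda)m$ and with $V\setminus S$ as the 1-in-3 solution. These cases are also covered by the theorem of Deligkas et al. (2023).

A more specialized starting problem gives hardness on a restricted class of graphs. Let $G$ be cubic with unit weights, let $\alpha(G)$ be its independence number, and let $e(S)$ be the number of edges inside $S$. Exactly $3|S|-2e(S)$ edges leave $S$, so

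$$\phi(S)=3\,\bigl(|S|-e(S)\bigr).$$

This is a familiar penalty formulation of the independent set problem (cf. Lucas, 2014). Deleting from $S$ one end of each edge inside it leaves an independent set of size at least $|S|-e(S)$. Hence $\phi(S)\le 3\alpha(G)$, and a maximum independent set attains equality. Computing $\alpha(G)$ is NP-hard for planar cubic graphs (Mohar, 2001), so MOMIP is NP-hard on planar cubic graphs with unit weights.
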